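\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{\bf A Projection Proof of Model Selection Consistency for Adversarially Perturbed Precision Matrix Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{xie2026} showed that an adversarially perturbed precision matrix estimator has entrywise error of order $\sqrt{\log d/n}$ and selects the correct graph under a scale-adaptive incoherence condition. That proof follows the primal-dual witness method, with a restricted optimization problem, a series bound for the matrix inverse, and Brouwer's fixed point theorem. This paper gives a proof that needs none of the three. The optimality condition bounds the error of the fitted covariance matrix for free, and an exact linear identity ties this error to that of the precision matrix. One orthogonal projection then yields both the support and the rate. The theorem is obtained in full, with explicit universal constants and under a weaker requirement on the sample size.
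\end{abstract}

\section{Introduction}\label{sec:intro}
The zeros of a Gaussian precision matrix are the missing edges of the conditional independence graph. An estimator of this matrix is therefore judged both by its entrywise error and by whether it puts its zeros in the right places.

Let $\bm{x}^1,\ldots,\bm{x}^n$ be independent copies of $\bm{x}\sim\mathcal N(\bm 0,\Sigma)$ in $\mathbb R^d$, where $d\ge2$ and $\Sigma\succ0$. \citet{xie2026} lets an adversary move each observation by at most $\delta>0$ in the $\ell_\infty$-norm and minimizes a convex upper bound on the resulting loss. With the diagonal left unpenalized, the estimator is
\begin{equation}\label{problem}
\widetilde C\in\arg\min_{C\succ0}\Big\{-\log\det C+\mathrm{tr}(\bar AC)+\sum_{i\ne j}\hat\lambda_{ij}|C_{ij}|\Big\},
\end{equation}
where
\begin{equation}\label{data}
\bar A=\frac1n\sum_{k=1}^n\bm x^k(\bm x^k)^\top,\qquad
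\hat\omega_i=\frac1n\sum_{k=1}^n|\bm x^k_i|,\qquad
\hat\lambda_{ij}=\delta(\hat\omega_i+\hat\omega_j)+\delta^2\quad(i\neq j),
\end{equation}
and $\hat\lambda_{ii}=0$. This is a graphical lasso \citep{yuan2007} with data-dependent weights. The main theorem of \citet[Theorem 3.4]{xie2026} gives its convergence rate and its model selection consistency in high dimensions.

We give a short proof of that theorem. The difficulty is that the optimality condition of \eqref{problem} involves $\widetilde C^{-1}$. Expanding the inverse around $\Sigma^{-1}$ leaves a remainder that is quadratic in the unknown error, so the error must be known to be small before it can be bounded. A fixed point theorem is the usual way out of this circle. We use instead the identity
\[
\Sigma\,(\widetilde C-\Sigma^{-1})\,\widetilde C^{-1}=\Sigma-\widetilde C^{-1}.
\]
The optimality condition already places $\widetilde C^{-1}$ entrywise close to $\Sigma$. The identity is thus a \emph{linear} equation for the error, with coefficients that are under control from the start, and linear algebra is enough to analyze it.

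\subsection{Related Work}
\textit{\textbf{Primal-dual Witness Proofs}}:

The witness method is due to \citet{wainwright2009}. \citet{ravikumar2011} carried it over to the graphical lasso by adding a remainder bound and Brouwer's theorem, and \citet{xie2026} adapted their argument to the weights \eqref{data}. Other developments keep the same plan. \citet{waghmare2023} treat functional data with Banach's theorem in place of Brouwer's. \citet{graczyk2025} refine the restricted problem and the fixed point argument to cover polyhedral penalties and to sharpen the conditions for the graphical lasso; we do not claim to improve on their conditions. From this line of work we keep the block elimination through which the incoherence condition enters, and from \citet{xie2026} the comparison of the empirical weights with their population values.

\noindent\textit{\textbf{Direct Use of the Optimality Condition}}:

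The closest antecedent of our argument is \citet[Lemmas 6.1 and 6.2]{vandegeer2009}. For the lasso in linear regression, they rule out false positives by projecting onto the active variables and computing the squared norm of the residual from the optimality condition. Their loss is quadratic, so its Gram matrix supplies the inner product. The entrywise bound on $\widetilde C^{-1}-\bar A$ is the constraint of the dual problem in \citet{banerjee2008}. \citet{jankova2015} multiply the optimality condition by the estimator to obtain an exact error decomposition, which they use for confidence intervals once rates are available. Our contribution is the observation that the projection argument applies to the log-determinant loss if the inner product is built from both the true and the fitted covariance matrices.

\subsection{Notations and Definitions}
For a matrix $X$, we write $\|X\|_{\max}=\max_{i,j}|X_{ij}|$ and $\|X\|_\infty=\max_i\sum_j|X_{ij}|$. The letters $e,f$ stand for ordered pairs in $\{1,\ldots,d\}^2$. For a set $T$ of pairs, $X_T$ is the vector $(X_e)_{e\in T}$. A maximum over the empty set is zero.

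Let $S=\{e:[\Sigma^{-1}]_e\ne0\}$, which contains the diagonal, and let $E$ be its off-diagonal part. Let $s$ be the largest number of nonzero entries in a row of $\Sigma^{-1}$. The matrix $\Gamma=\Sigma\otimes\Sigma$ has entries $\Gamma_{(i,j),(k,l)}=\Sigma_{ik}\Sigma_{jl}$ and represents the map $X\mapsto\Sigma X\Sigma$ on $\mathbb R^{d\times d}$. Put
\[
A=\Gamma_{S^cS}(\Gamma_{SS})^{-1},\qquad
\kappa_A=\|A\|_\infty,\qquad
\kappa_\Gamma=\|(\Gamma_{SS})^{-1}\|_\infty,\qquad
\kappa_\Sigma=\|\Sigma\|_\infty .
\]
\citet{xie2026} lists the finiteness of these constants among the assumptions; it holds because $\Sigma\succ0$. Since $\|\Gamma_{SS}\|_\infty\le\|\Gamma\|_\infty=\kappa_\Sigma^2$, we also have
\begin{equation}\label{kappa}
\kappa_\Gamma\kappa_\Sigma^2\ \ge\ \|(\Gamma_{SS})^{-1}\Gamma_{SS}\|_\infty=1 .
\end{equation}

\subsection{Organization of this Paper}
Section \ref{sec:det} states a deterministic guarantee for arbitrary weights. Section \ref{sec:main} states the consistency theorem for the perturbed estimator. Section \ref{sec:dis} compares the two proofs. Appendices \ref{app:det} and \ref{app:main} contain the complete arguments.

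\section{Weighted Precision Matrix Estimation}\label{sec:det}
In this section, we set the sampling model aside. The matrix $\bar A$ in \eqref{problem} may be any symmetric matrix, and the weights may be any numbers $\hat\lambda_{ij}=\hat\lambda_{ji}\ge0$ with $\hat\lambda_{ii}=0$. We write $W=\bar A-\Sigma$.

\begin{proposition}[Deterministic Recovery]\label{prop:det}
Let $\widetilde C$ solve \eqref{problem}. Let $h>0$ and $\rho=2\kappa_\Gamma\kappa_\Sigma sh^2$. Suppose that
\begin{equation}\label{cond1}
\|W\|_{\max}+\max_e\hat\lambda_e\le h,\qquad \rho\le h,
\end{equation}
and that
\begin{equation}\label{cond2}
(1+\kappa_A)\big(\|W\|_{\max}+\rho\big)\le\hat\lambda_e-\sum_{f\in S}|A_{ef}|\hat\lambda_f
\qquad\text{for all }e\in S^c .
\end{equation}
Then $\widetilde C_{S^c}=0$ and $\|\widetilde C-\Sigma^{-1}\|_{\max}\le2\kappa_\Gamma h$.
\end{proposition}

In Proposition \ref{prop:det}, $h$ bounds the error of the fitted covariance matrix, and $\rho$ is the price paid for a loss that is not quadratic. Condition \eqref{cond2} asks the incoherence margin on the right to cover this price together with the noise.

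\begin{example}
Take a constant off-diagonal weight $\lambda>0$ and assume the classic incoherence condition $\kappa_A\le1-\alpha$ with $\alpha\in(0,1)$. Suppose $\|W\|_{\max}\le\alpha\lambda/4$ and $\lambda\le\alpha/(13\kappa_\Gamma\kappa_\Sigma s)$. The choice $h=5\lambda/4$ gives $\rho\le\alpha\lambda/4$, so \eqref{cond1} and \eqref{cond2} hold. The graphical lasso then has no false edges, and its entrywise error is at most $5\kappa_\Gamma\lambda/2$.
\end{example}

\section{High-dimensional Consistency}\label{sec:main}
In this section, we return to Gaussian samples and the weights \eqref{data}.

Let $\sigma_{\min}$ and $\sigma_{\max}$ be the extreme values of $\sqrt{\Sigma_{ii}}$, and let $\omega^\ast_{\min}$ and $\omega^\ast_{\max}$ be those of $\omega_i^\ast=\mathbb E|\bm x_i|=\sqrt{2\Sigma_{ii}/\pi}$. The population weights are $\lambda^\ast_{ij}=\delta(\omega_i^\ast+\omega_j^\ast)+\delta^2$ for $i\ne j$, and $\lambda^\ast_{ii}=0$.

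\begin{assumption}[Scale-adaptive Incoherence Condition]\label{ass}
For some $\alpha\in(0,1)$,
\[
\max_{e\in S^c}\sum_{f\in S}|A_{ef}|\frac{\lambda_f^\ast}{\lambda_e^\ast}\le1-\alpha .
\]
\end{assumption}

\begin{theorem}[Convergence Rate and Model Selection Consistency]\label{thm:main}
Take any constants $C_1\ge2\sqrt2$, $C_2\ge\sqrt2$ and $\tau>2$. Let Assumption \ref{ass} hold with $\delta=c_\delta\sqrt{\log d/n}$, where
\[
c_\delta=\frac{\sqrt\tau}{\alpha}\max\left\{16C_2\sigma_{\max},\ \frac{2\sqrt{2\pi}(1+\kappa_A)C_1\sigma_{\max}^2}{\sigma_{\min}}\right\},
\]
and put $B=C_1\sigma_{\max}^2\sqrt\tau+3\sqrt{2/\pi}\,\sigma_{\max}c_\delta+c_\delta^2$. Suppose that
\begin{equation}\label{newn}
\frac{n}{\log d}\ge\max\left\{2\pi C_2^2\Big(\frac{\sigma_{\max}}{\sigma_{\min}}\Big)^2\tau,\ 
\left(\frac{\sqrt{2\pi}(1+\kappa_A)\kappa_\Sigma\kappa_\Gamma B^2}{\alpha\sigma_{\min}c_\delta}\right)^2s^2\right\}.
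\end{equation}
Then problem \eqref{problem} almost surely has a unique solution $\widetilde C$. On an event of probability at least $1-4d^{2-\tau}$,
\[
\|\widetilde C-\Sigma^{-1}\|_{\max}\le2\kappa_\Gamma B\sqrt{\frac{\log d}{n}}
\qquad\text{and}\qquad\widetilde C_{S^c}=0 .
\]
If moreover $|[\Sigma^{-1}]_e|\ge4\kappa_\Gamma B\sqrt{\log d/n}$ for all $e\in E$, then on the same event $\mathrm{sign}(\widetilde C_e)=\mathrm{sign}([\Sigma^{-1}]_e)$ for all $e\in E$.
\end{theorem}

Theorem \ref{thm:main} contains Theorem 3.4 of \citet{xie2026}. That theorem has the same $\delta$, $B$, probability and conclusions. It leaves the universal constants $C_1,C_2$ unspecified, and in place of \eqref{newn} it requires
\begin{equation}\label{oldn}
\begin{split}
\frac{n}{\log d}\ge\max\Bigg\{&2\pi C_2^2\Big(\frac{\sigma_{\max}}{\sigma_{\min}}\Big)^2\tau,\quad
36\kappa_\Gamma^4\kappa_\Sigma^6B^2s^2,\\
&\left(\frac{12\sqrt{2\pi}(1+\kappa_A)\kappa_\Sigma^3\kappa_\Gamma^2B^2}{\alpha\sigma_{\min}c_\delta}\right)^2s^2\Bigg\}.
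\end{split}
\end{equation}
The first terms of \eqref{newn} and \eqref{oldn} agree. The last term of \eqref{oldn} is that of \eqref{newn} multiplied by $144(\kappa_\Gamma\kappa_\Sigma^2)^2$, a factor of at least $144$ by \eqref{kappa}. Hence \eqref{oldn} implies \eqref{newn}, and its middle term is not needed.

\section{Discussion}\label{sec:dis}
The witness proof introduces a second log-determinant problem restricted to $S$ and bounds a Taylor remainder by a matrix power series. It then builds a self-map of a cube, applies a fixed point theorem, and identifies the fixed point with the restricted solution. Finally it checks strict dual feasibility to return to $\widetilde C$. Appendix \ref{app:det} works with $\widetilde C$ throughout, and of these steps only the block elimination in the last one has a counterpart there. The remainder is the single product $\Sigma UH$, which is linear in the unknown $U$. This is also why $\kappa_\Sigma\kappa_\Gamma$ replaces $\kappa_\Sigma^3\kappa_\Gamma^2$ in the sample size.

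The dependence on $s^2\log d$ is unchanged. The degree enters only through the worst-case bound \eqref{Rbound}, so that is the step to revisit if a smaller power of $s$ is sought.

\appendix
\section{Proof of Proposition \ref{prop:det}}\label{app:det}
\begin{proof}
Write $M=\widetilde C^{-1}$, $H=M-\Sigma$ and $\Delta=\widetilde C-\Sigma^{-1}$.

\medskip
\noindent\textbf{Step 1: project the error.}

The optimality condition of \eqref{problem} says that $M=\bar A+Z$, where
\[
|Z_e|\le\hat\lambda_e\quad\text{and}\quad Z_e\widetilde C_e=\hat\lambda_e|\widetilde C_e|\qquad\text{for all }e .
\]
Thus $H=W+Z$, and $\|H\|_{\max}\le h$ by \eqref{cond1}.

On the space of all real $d\times d$ matrices, symmetric or not, define
\[
\langle X,Y\rangle=\sum_eX_e[\Sigma YM]_e=\mathrm{tr}(X^\top\Sigma YM).
\]
This is an inner product, because it is the Frobenius product of $\Sigma^{1/2}XM^{1/2}$ and $\Sigma^{1/2}YM^{1/2}$, and $\Sigma,M\succ0$. Let $U$ be the orthogonal projection of $\Delta$ onto the subspace of matrices supported on $S$, and let $V=\Delta-U$. In other words,
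\[
U_{S^c}=0,\qquad[\Sigma VM]_S=0 .
\]
Put $R=\Sigma UH$, so that $\Sigma UM=\Sigma U\Sigma+R$. The identity $\Sigma\Delta M=\Sigma-M=-H$ becomes
\begin{equation}\label{master}
\Sigma U\Sigma+\Sigma VM=-(H+R).
\end{equation}

\noindent\textbf{Step 2: bound $U$.}

Restricting \eqref{master} to $S$ gives
\begin{equation}\label{US}
U_S=-(\Gamma_{SS})^{-1}(H+R)_S .
\end{equation}
Each row of $U$ has at most $s$ nonzero entries, so
\begin{equation}\label{Rbound}
\|R\|_{\max}\le\|\Sigma\|_\infty\|U\|_\infty\|H\|_{\max}\le\kappa_\Sigma sh\|U\|_{\max}.
\end{equation}
The condition $\rho\le h$ means $\kappa_\Gamma\kappa_\Sigma sh\le1/2$. Hence \eqref{US} and \eqref{Rbound} give $\|U\|_{\max}\le\kappa_\Gamma h+\frac12\|U\|_{\max}$, and therefore
\[
\|U\|_{\max}\le2\kappa_\Gamma h,\qquad\|R\|_{\max}\le\rho .
\]

\noindent\textbf{Step 3: show that $V=0$.}

By \eqref{US}, $[\Sigma U\Sigma]_{S^c}=\Gamma_{S^cS}U_S=-A(H+R)_S$. Restricting \eqref{master} to $S^c$ and substituting $H=W+Z$, we get
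\[
[\Sigma VM]_{S^c}=\xi-Z_{S^c},\qquad\text{where }\ \xi=AZ_S+A(W+R)_S-(W+R)_{S^c}.
\]
For $e\in S^c$, condition \eqref{cond2} yields
\[
|\xi_e|\le\sum_{f\in S}|A_{ef}|\hat\lambda_f+(1+\kappa_A)\big(\|W\|_{\max}+\rho\big)\le\hat\lambda_e .
\]
Both $U$ and $\Sigma^{-1}$ vanish on $S^c$, so $V_{S^c}=\widetilde C_{S^c}$. Since $[\Sigma VM]_S=0$,
\[
\langle V,V\rangle=\sum_{e\in S^c}\widetilde C_e(\xi_e-Z_e)
\le\sum_{e\in S^c}|\widetilde C_e|\big(|\xi_e|-\hat\lambda_e\big)\le0 .
\]
Thus $V=0$. It follows that $\widetilde C_{S^c}=0$ and $\|\Delta\|_{\max}=\|U\|_{\max}\le2\kappa_\Gamma h$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
Throughout this appendix, $\varepsilon=\sqrt{\log d/n}$. We begin with two standard facts, whose proofs are included for completeness and to fix the constants.

\begin{lemma}[Existence and Uniqueness]\label{lem:exist}
Problem \eqref{problem} with the data \eqref{data} almost surely has exactly one solution.
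\end{lemma}
\begin{proof}
Almost surely $\bar A\succeq0$ has a positive diagonal. Choose $\theta\in(0,1)$ with $\theta\|\bar A\|_{\max}\le\delta^2$. The matrix $M_0=(1-\theta)\bar A+\theta\,\mathrm{diag}(\bar A)$ has smallest eigenvalue $\nu>0$, and $|[M_0-\bar A]_e|\le\hat\lambda_e$ for all $e$. The objective is therefore at least
\[
\mathrm{tr}(M_0C)-\log\det C\ge\sum_i(\nu\mu_i-\log\mu_i),
\]
where the $\mu_i$ are the eigenvalues of $C$. So its sublevel sets are compact subsets of $\{C\succ0\}$, and a minimizer exists. It is unique by strict convexity.
\end{proof}

\begin{lemma}[Concentration Inequalities]\label{lem:conc}
If $n\ge8\tau\log d$, then with probability at least $1-4d^{2-\tau}$,
\[
\|W\|_{\max}\le\sigma_{\max}^2\sqrt{8\tau}\,\varepsilon
\qquad\text{and}\qquad
\max_i|\hat\omega_i-\omega_i^\ast|\le\sigma_{\max}\sqrt{2\tau}\,\varepsilon .
\]
\end{lemma}
\begin{proof}
Let $g_1,g_2$ be independent standard normal variables. For $|\theta|\le1/4$,
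\[
\log\mathbb E\exp\big(\theta(g_1^2-1)\big)=-\theta-\tfrac12\log(1-2\theta)\le\frac{\theta^2}{1-2|\theta|}\le2\theta^2 .
\]
Fix $i,j$ and write the correlation of $\bm x_i$ and $\bm x_j$ as $2a-1$ with $a\in[0,1]$. After standardization, the two variables have the joint law of $\sqrt a\,g_1\pm\sqrt{1-a}\,g_2$. Their centered product is $Y=a(g_1^2-1)-(1-a)(g_2^2-1)$, and so $\log\mathbb E\exp(\theta Y)\le2\theta^2$ for $|\theta|\le1/4$. With $u=\sqrt{8\tau}\,\varepsilon\le1$, Chernoff's bound at $\theta=\pm u/4$ gives
\[
\mathbb P\big(|W_{ij}|>\sigma_{\max}^2u\big)\le2\exp(-nu^2/8)=2d^{-\tau}.
\]

An $L$-Lipschitz function of a standard normal vector differs from its mean by more than $v$ with probability at most $2\exp(-v^2/(2L^2))$ \citep[Theorem 5.6]{boucheron2013}. We have $\hat\omega_i=\sqrt{\Sigma_{ii}}\,\|\bm g\|_1/n$ for a standard normal $\bm g\in\mathbb R^n$, so we may take $L=\sigma_{\max}/\sqrt n$. Hence
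\[
\mathbb P\big(|\hat\omega_i-\omega_i^\ast|>\sigma_{\max}\sqrt{2\tau}\,\varepsilon\big)\le2d^{-\tau}.
\]
A union bound over these $d^2+d\le2d^2$ events finishes the proof.
\end{proof}

It remains to check the conditions of Proposition \ref{prop:det}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Set $h=B\varepsilon$, $\rho=2\kappa_\Gamma\kappa_\Sigma sh^2$, and
\[
w=C_1\sigma_{\max}^2\sqrt\tau\,\varepsilon,\qquad
t=C_2\sigma_{\max}\sqrt\tau\,\varepsilon,\qquad
m=\alpha\omega^\ast_{\min}\delta .
\]
Since $\delta=c_\delta\varepsilon$ and $\sqrt{2\pi}/\sigma_{\min}=2/\omega^\ast_{\min}$, the two terms in the definition of $c_\delta$ and the two terms in \eqref{newn} give, in this order,
\begin{equation}\label{four}
t\le\frac{\alpha\delta}{16},\qquad
(1+\kappa_A)w\le\frac m4,\qquad
t\le\frac{\omega^\ast_{\min}}2,\qquad
(1+\kappa_A)\rho\le m .
\end{equation}
Condition \eqref{newn} also gives $n\ge4\pi\tau\log d$, so $\varepsilon\le1$ and Lemma \ref{lem:conc} applies. By the two lemmas, with probability at least $1-4d^{2-\tau}$ the solution $\widetilde C$ exists and is unique, $\|W\|_{\max}\le w$, and $\max_i|\hat\omega_i-\omega_i^\ast|\le t$. We work on this event.

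\medskip
\noindent\textbf{Step 1: verify \eqref{cond1}.}

By the third inequality in \eqref{four} and $\delta^2\le c_\delta^2\varepsilon$,
\[
\|W\|_{\max}+\max_e\hat\lambda_e\le w+2\delta(\omega^\ast_{\max}+t)+\delta^2
\le w+3\omega^\ast_{\max}\delta+c_\delta^2\varepsilon=h .
\]
By the fourth, $\rho\le m\le3\omega^\ast_{\max}\delta\le h$.

\medskip
\noindent\textbf{Step 2: verify \eqref{cond2}.}

For off-diagonal $f$, the first inequality in \eqref{four} gives $|\hat\lambda_f-\lambda_f^\ast|\le2\delta t\le\alpha\delta^2/8\le\alpha\lambda_f^\ast/8$. On the diagonal both weights vanish. For $e\in S^c$, Assumption \ref{ass} and $\lambda_e^\ast\ge2\omega^\ast_{\min}\delta$ then yield
\[
\hat\lambda_e-\sum_{f\in S}|A_{ef}|\hat\lambda_f
\ge\Big[1-\frac\alpha8-\Big(1+\frac\alpha8\Big)(1-\alpha)\Big]\lambda_e^\ast
\ge\frac{3\alpha}4\lambda_e^\ast\ge\frac32m .
\]
The left side of \eqref{cond2} is at most $5m/4$, by the second and fourth inequalities in \eqref{four}.

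\medskip
\noindent\textbf{Step 3: rate, support and signs.}

Proposition \ref{prop:det} now gives $\widetilde C_{S^c}=0$ and $\|\widetilde C-\Sigma^{-1}\|_{\max}\le2\kappa_\Gamma B\varepsilon$. An error of this size cannot change the sign of an entry whose absolute value is at least $4\kappa_\Gamma B\varepsilon$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Banerjee et~al.(2008)]{banerjee2008}
Banerjee, O., El~Ghaoui, L., and d'Aspremont, A. (2008).
Model selection through sparse maximum likelihood estimation for multivariate Gaussian or binary data.
\emph{Journal of Machine Learning Research}, 9:485--516.

\bibitem[Boucheron et~al.(2013)]{boucheron2013}
Boucheron, S., Lugosi, G., and Massart, P. (2013).
\emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}.
Oxford University Press.

\bibitem[Graczyk et~al.(2025)]{graczyk2025}
Graczyk, P., Ko{\l}odziejek, B., Nakashima, H., and Wilczy\'nski, M. (2025).
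From graphical lasso to atomic norms: High-dimensional pattern recovery.
arXiv:2506.13353.

\bibitem[Jankov\'a and van~de~Geer(2015)]{jankova2015}
Jankov\'a, J. and van~de~Geer, S. (2015).
Confidence intervals for high-dimensional inverse covariance estimation.
\emph{Electronic Journal of Statistics}, 9:1205--1229.

\bibitem[Ravikumar et~al.(2011)]{ravikumar2011}
Ravikumar, P., Wainwright, M.~J., Raskutti, G., and Yu, B. (2011).
High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence.
\emph{Electronic Journal of Statistics}, 5:935--980.

\bibitem[van~de~Geer and B\"uhlmann(2009)]{vandegeer2009}
van~de~Geer, S. and B\"uhlmann, P. (2009).
On the conditions used to prove oracle results for the Lasso.
\emph{Electronic Journal of Statistics}, 3:1360--1392.

\bibitem[Waghmare et~al.(2023)]{waghmare2023}
Waghmare, K.~G., Masak, T., and Panaretos, V.~M. (2023).
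The functional graphical lasso.
arXiv:2306.02347.

\bibitem[Wainwright(2009)]{wainwright2009}
Wainwright, M.~J. (2009).
Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso).
\emph{IEEE Transactions on Information Theory}, 55:2183--2202.

\bibitem[Xie(2026)]{xie2026}
Xie, Y. (2026).
Adversarially perturbed precision matrix estimation.
arXiv:2601.06807.

\bibitem[Yuan and Lin(2007)]{yuan2007}
Yuan, M. and Lin, Y. (2007).
Model selection and estimation in the Gaussian graphical model.
\emph{Biometrika}, 94:19--35.

\end{thebibliography}
\end{document}
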